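# SIMULATING MULTIVARIATE DICKMAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We generate the perpetuity $\sum_n (U_1\cdots U_n)^{1/\beta}A_n$ exactly, for every $\beta>0$ and in every dimension, when the i.i.d. payments $A_n$ lie in the unit ball, span the space, and are available only through sampling. For each payment law, the expected number of steps is at most a universal constant times the expected number of payments drawn by any generator that is exact for all such laws. A special version for the classical Dickman distribution takes fewer than 1.49 steps of its dominating chain on average.

## 1. Introduction

Let $\beta>0$, let $U_1,U_2,\dots$ be i.i.d. uniform $[0,1]$, and let $A,A_1,A_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with law $\nu$, independent of the $U_i$. The multivariate Vervaat perpetuity with *payments* $A_i$ is

$$Y=U_1^{1/\beta}A_1+(U_1U_2)^{1/\beta}A_2+(U_1U_2U_3)^{1/\beta}A_3+\cdots$$

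(Grabchak and Zhang, 2023). We denote its law by $\mu_{\beta,\nu}$. The choice $d=\beta=1$, $A\equiv1$ gives the Dickman distribution. Payments on the unit sphere give the multivariate Dickman distributions of Bhattacharjee and Molchanov (2020), with spectral measure $\beta\nu$. These are used to approximate the small jumps of multivariate Lévy processes (Grabchak and Zhang, 2024).

On the line, several exact generators are known. For $A\equiv1$, Devroye (2001) used rejection, while Kendall and Thönnes (2004) and Fill and Huber (2010) used dominated coupling from the past. Devroye and Fawzi (2010) reduced the expected number of steps for the Dickman distribution to about 2.32, and Cloud and Huber (2017) obtained $O(\beta\log\beta)$ steps for large $\beta$. Chi (2012) and Dassios, Qu and Lim (2019) work from the Lévy density, and the latter also treat random real payments. Blanchet and Sigman (2011) allow more general discount factors when the payments are positive and have a regular density.

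Less is known for $d\ge2$. The method of Grabchak and Zhang (2023) is exact when the spectral measure has finite support, since $Y$ is then a linear combination of independent one-dimensional perpetuities. Otherwise their methods are approximate, as is that of Kovtun, Leonenko and Pepelyshev (2026).

This paper extends the theorem of Devroye and Fawzi to all $\beta$, all $d$, and all laws $\nu$ on the unit ball that are not carried by a proper linear subspace. The algorithm draws samples from $\nu$ and needs no further information about it. We determine its expected number of steps up to universal constants. We also show that any generator that is exact on this class draws at least a constant times that many payments, *at every single $\nu$*. For the uniform law on the sphere, for instance, the optimal order is $d+\beta\log(ed)$. For the Dickman distribution itself, a simplified version lowers the expected number of steps of the dominating chain from 2.32 to less than 1.49.

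## 2. The procedure

**Preliminaries.** Let $\mathcal P_d$ be the set of laws on the closed Euclidean unit ball of $\mathbb R^d$ that are not carried by a proper linear subspace. Write $\lambda_{\min}$ for the smallest eigenvalue and $\succeq$ for the positive semidefinite order. Put

$$\lambda=\lambda_{\min}(\mathbb E\{AA^\top\}),\qquad G_n=\sum_{i=1}^nA_iA_i^\top,\qquad \Lambda_n=\frac{\lambda_{\min}(G_n)}{n}.$$

For $\nu\in\mathcal P_d$ we have $0<\lambda\le1/d$ and $0\le\Lambda_n\le1$. The complexity of the problem is governed by

$$\tau=\min\{n\ge1:\ \beta\log(e/\Lambda_n)\le n\},$$

where $\log(e/0)=\infty$. Note that $\tau\ge\max(d,\lceil\beta\rceil)$.

For $b>0$, the points $(U_1\cdots U_i)^{1/b}$ form a Poisson process on $(0,1)$ with intensity $b\,dr/r$. Hence $\mu_{b,\nu}$ is the law of the sum of $ra$ over a Poisson process with intensity $b\,r^{-1}dr\,\nu(da)$. It follows that $\mu_{b,\nu}*\mu_{b',\nu}=\mu_{b+b',\nu}$ and, by Campbell's formula, that

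$$\int e^{\langle z,y\rangle}\mu_{b,\nu}(dy)=\exp\Big(b\int H(\langle z,a\rangle)\,\nu(da)\Big),\qquad H(s)=\int_0^1\frac{e^{rs}-1}{r}\,dr. \tag{1}$$

The power series of $H$ and the inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ give

$$H(s)\le e^{|s|}\quad(s\in\mathbb R),\qquad H(-t)\le-\log(1+t)\quad(t\ge0). \tag{2}$$

We first rewrite the perpetuity so that every term carries its own uniform factor, as in Khinchine's representation of monotone densities. Let $K$ be Poisson with parameter $b$ and let $V_1,V_2,\dots$ be uniform $[0,1]$, all independent of each other and of the $U_i$ and $A_i$. Define

$$\ell_0=\dots=\ell_K=1,\qquad \ell_i=\ell_{i-1}U_i^{1/b}\quad(i>K). \tag{3}$$

Let $\mathcal F_n$ be generated by $K$ and $(U_i,A_i)_{i\le n}$. Independently of all these variables, let $S$ be the sum of $ra$ over a Poisson process with intensity

$$b\,\frac{1-r}{r}\,dr\,\nu(da),\qquad 0<r<1. \tag{4}$$

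**Lemma 1.** *If $\sigma\ge K$ is an almost surely finite stopping time of $(\mathcal F_n)$, then $\sum_{i=1}^\sigma\ell_iV_iA_i+\ell_\sigma S$ has law $\mu_{b,\nu}$.*

*Proof.* The points $(U_1\cdots U_i)^{1/b}V_i$ form a Poisson process whose intensity at $r$ is $\int_r^1b\,\ell^{-2}d\ell=b(1-r)/r$. Thus

$$S\stackrel{\mathcal L}{=}\sum_{i\ge1}(U_1\cdots U_i)^{1/b}V_iA_i .$$

The points $\ell_iV_i$ with $i>K$ have this same intensity. Those with $i\le K$ form an independent Poisson process with intensity $b$ on $(0,1)$. The two intensities add up to $b/r$, so $\sum_{i\ge1}\ell_iV_iA_i$ has law $\mu_{b,\nu}$.

The triples $(U_i,V_i,A_i)$ after time $\sigma$ are a fresh i.i.d. sequence. As $\sigma\ge K$, the sum over $i>\sigma$ is $\ell_\sigma$ times a copy of $S$ that is independent of $\mathcal F_\sigma$ and $V_1,\dots,V_\sigma$. □

We shall avoid computing $S$ by absorbing it into $V_1,\dots,V_\sigma$. The tool is the multishift coupler of Wilson (2000),

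$$f(y,v)=v+\lceil y-v\rceil .$$

For fixed $y$ and uniform $V$, the variable $f(y,V)$ has the law of $y+V$. For fixed $v$, the map $y\mapsto f(y,v)$ is a step function. Multishift coupling was applied to one-dimensional perpetuities by Kendall and Thönnes (2004).

**Defining the dominating chain.** We need approximations of $S$ with guaranteed error bounds. Let $L_0$ be gamma distributed with shape $b$ and scale 1, and let $S_0=0$. Using fresh uniforms $W_k,W_k'$ and fresh payments $A_k'$, define

$$L_k=L_{k-1}W_k^{1/b},\qquad D_k=L_{k-1}-L_k,\qquad S_k=S_{k-1}+D_kA_k'\,\mathbb 1_{W_k'\le(1-D_k)e^{D_k}}. \tag{5}$$

The stick-breaking representation of the jumps of a gamma process says that the $D_k$ form a Poisson process on $(0,\infty)$ with intensity $b\,e^{-r}dr/r$ (McCloskey, 1965; see Kingman, 1993, Chapter 9). Since $(1-r)e^r\le1$, the indicator in (5) thins this process to the intensity in (4). This is an instance of the rejection method of Rosiński (2001). We may therefore take $S=\lim_kS_k$. Since $|A_k'|\le1$,

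$$|S_k-S_{k-1}|\le L_{k-1}-L_k .$$

So the closed balls with center $S_k$ and radius $L_k$ are nested, and all of them contain $S$. In this sense the Markov chain $(L_k)$ dominates the error.

**The algorithm.** We collect terms until they cover every direction at the scale of the remainder. Precisely, let

$$\sigma=\min\Big\{n\ge\max(K,1):\ \sum_{i=1}^n\ell_i^2A_iA_i^\top\succeq\ell_n^2I\Big\}. \tag{6}$$

Put $M=\sum_{i\le\sigma}\ell_i^2A_iA_i^\top$ and $c_i=\ell_\sigma\ell_iM^{-1}A_i$. Then, for every $y\in\mathbb R^d$,

$$\sum_{i=1}^\sigma\langle c_i,y\rangle\,\ell_iA_i=\ell_\sigma y,\qquad\quad \sum_{i=1}^\sigma|c_i|^2=\ell_\sigma^2\operatorname{tr}M^{-1}\le d\le\sigma. \tag{7}$$

By the first identity, adding $\ell_\sigma S$ amounts to shifting each $V_i$ by $\langle c_i,S\rangle$. The intervals

$$I_{i,k}=\langle c_i,S_k\rangle-V_i+\big[-|c_i|L_k,\ |c_i|L_k\big]$$

are nested in $k$ and contain $\langle c_i,S\rangle-V_i$. Once $I_{i,k}$ contains no integer, the value of $f(\langle c_i,S\rangle,V_i)$ is known.

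For large $\beta$, we split the perpetuity into independent pieces. A pilot sample chooses their number.

> **Piece($b$)**
>
> 1. Generate a Poisson variate $K$ with parameter $b$.
> 2. Generate $(\ell_i,A_i)$ for $i=1,2,\dots$, using (3), up to the time $\sigma$ in (6).
> 3. Compute $c_1,\dots,c_\sigma$. Generate $V_1,\dots,V_\sigma$ and $L_0$. Set $S_0=0$ and $k=0$.
> 4. While some $I_{i,k}$ with $i\le\sigma$ contains an integer, make $\sigma$ transitions of (5) and set $k\leftarrow k+\sigma$.
> 5. Return $\sum_{i=1}^\sigma f(\langle c_i,S_k\rangle,V_i)\,\ell_iA_i$.
>
> **Perpetuity simulation**
>
> 1. Draw payments up to the first $q\ge1$ such that $q\ge\beta$ or $G_q\succeq I$.
> 2. Discard these payments and set $p=\lceil\beta/q\rceil$.
> 3. Return the sum of $p$ independent runs of Piece($\beta/p$).

A *step* is a pilot draw, a term $(\ell_i,A_i)$, or a transition of (5). Each step draws one payment. Let $T$ be the total number of steps.

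*Remark.* Suppose that real arithmetic, comparison, rounding, exp, log and uniform variates have unit cost. Then the expected work, apart from drawing payments, is $O(d^3\,\mathbb E\{T\})$. Indeed, a semidefiniteness test or an inversion costs $O(d^3)$, each $c_i$ costs $O(d^2)$, and the interval tests cost $O(d)$ per step. The Poisson and gamma variates take expected time $O(1+b)$ (Devroye, 1986), and $\mathbb E\{\sigma\}\ge\max(1,b)$.

To state optimality, call a *generator* any measurable rule that uses auxiliary randomness, reads $A_1,A_2,\dots$ up to a stopping time $N$, and returns a function of the auxiliary randomness and of $A_1,\dots,A_N$. The rule may depend on $d$ and $\beta$, and its computations are unrestricted. It is *exact on $\mathcal P_d$* if, for every $\nu\in\mathcal P_d$, it halts almost surely with output law $\mu_{\beta,\nu}$.

**Theorem 1.** *Let $d\ge1$, $\beta>0$ and $\nu\in\mathcal P_d$.*

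*(i) The algorithm halts almost surely, and its output has law $\mu_{\beta,\nu}$.*

*(ii) Its number of steps satisfies $\mathbb E\{T\}\le710\,\mathbb E\{\tau\}<\infty$.*

*(iii) Every generator that is exact on $\mathcal P_d$ satisfies $\mathbb E\{N\}\ge\mathbb E\{\tau\}/548$ when run on $\nu$.*

*Proof.* Parts (ii) and (iii) are proved under the next two headings, and (ii) implies termination.

Consider one run of Piece($b$). Continue the chain (5) forever, and set

$$Y^*=\sum_{i=1}^\sigma f(\langle c_i,S\rangle,V_i)\,\ell_iA_i .$$

Given $\mathcal F_\sigma$ and $S$, the $V_i$ are independent uniforms. Replacing each $f(\langle c_i,S\rangle,V_i)$ by $V_i+\langle c_i,S\rangle$ therefore does not change the law of $Y^*$. By (7) and Lemma 1, this law is $\mu_{b,\nu}$.

When the run halts, $I_{i,k}$ contains both $\langle c_i,S_k\rangle-V_i$ and $\langle c_i,S\rangle-V_i$, but no integer. These two numbers have the same ceiling, so the returned value equals $Y^*$.

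Finally, given the pilot sample, the sum of the $p$ pieces has law $(\mu_{\beta/p,\nu})^{*p}=\mu_{\beta,\nu}$. □

**Analysis of running time.** We begin with the number of steps $T(b)$ of a single piece.

**Lemma 2.** *Suppose that $\mathbb P\{G_m\succeq sI\}\ge1/2$ for an integer $m\ge1$ and some $s\in(0,1]$. Then*

$$\mathbb E\{T(b)\}\le10m+2b\log(1/s)+5b+2b\log(1+b).$$

*Proof.* Cut the payments into consecutive blocks of length $m$. Let $J$ be the index of the first block over which $\sum A_iA_i^\top\succeq sI$. Then $\mathbb E\{J\}\le2$, and $n_0=\max(K,Jm)$ is independent of the $U_i$. For $n\ge n_0$, the matrix in (6) is at least $s\ell_{n_0}^2I$. After time $n_0$, the increments of $-\log\ell_n$ are i.i.d. exponential with rate $b$. The expected number of further terms until $\ell_n^2\le s\ell_{n_0}^2$ is thus at most $1+\frac b2\log(1/s)$. Hence

$$\mathbb E\{\sigma\}\le b+2m+1+\tfrac b2\log(1/s). \tag{8}$$

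Let $k^*$ be the first $k\ge0$ at which no $I_{i,k}$ contains an integer. The intervals are nested, so $T(b)\le2\sigma+k^*$. By (7) and the Cauchy–Schwarz inequality, $\sum_i|c_i|\le\sigma$. Given $\mathcal F_\sigma$ and the whole chain (5), the interval $I_{i,k}$ contains an integer with probability at most $2|c_i|L_k$. Therefore

$$\mathbb P\{k^*>k\mid\sigma\}\le\mathbb E\{\min(1,2\sigma L_k)\mid\sigma\}.$$

Given $L_0$, the points $L_1,L_2,\dots$ form a Poisson process on $(0,L_0)$ with intensity $b\,dx/x$. We sum over $k$ and use $\int_0^y\min(1,x)\,dx/x\le1+\log(1+y)$. As $\mathbb E\{L_0\}=b$, Jensen's inequality gives

$$\mathbb E\{k^*\mid\sigma\}\le1+b+b\log(1+2\sigma b)\le1+2b+\sigma+2b\log(1+b),$$

where the last bound follows from $1+2\sigma b\le e(1+b)^2(1+\sigma/b)$. So

$$\mathbb E\{T(b)\}\le3\,\mathbb E\{\sigma\}+1+2b+2b\log(1+b),$$

and (8) completes the proof. □

The next lemma bounds $\mathbb E\{\tau\}$. It will also be used for the lower bound.

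**Lemma 3.** *If $\mathbb P\{\beta\log(e/\Lambda_n)\le40n\}\ge1/4$ for an integer $n\ge1$, then $\mathbb E\{\tau\}\le274n$.*

*Proof.* The hypothesis forces $\beta\le40n$. Cut the payments into blocks of length $n$, and let $J$ be the index of the first block whose own value $\Lambda'$ of $\Lambda_n$ satisfies $\beta\log(e/\Lambda')\le40n$. Then $\mathbb E\{J\}\le4$. For $j=\max(J,270)$ we have $\Lambda_{jn}\ge\Lambda'/j$, and so

$$\beta\log(e/\Lambda_{jn})\le40n(1+\log j)\le jn .$$

Thus $\tau\le jn\le(J+270)n$. □

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied to the independent positive semidefinite matrices $A_iA_i^\top$ of norm at most 1, states that $\mathbb P\{\Lambda_n\le\lambda/2\}\le d(2/e)^{n\lambda/2}\le de^{-n\lambda/8}$. In particular,

$$\mathbb P\{\Lambda_n\ge\lambda/2\}\ge1/2\qquad\text{for } n\ge8\lambda^{-1}\log(2d). \tag{9}$$

Lemma 3 then yields

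$$\mathbb E\{\tau\}\le274\,\big\lceil8\lambda^{-1}\log(2d)+\beta\log(e/\lambda)\big\rceil<\infty. \tag{10}$$

Now fix $m=\lfloor2\,\mathbb E\{\tau\}\rfloor\ge\lceil\beta\rceil$. By Markov's inequality, $\mathbb P\{\tau\le m\}\ge1/2$. On this event,

$$\lambda_{\min}(G_m)\ge\tau\Lambda_\tau\ge\max(1,\beta)\,e^{1-m/\beta}.$$

So Lemma 2 applies with this $m$ and $s=e^{-m/\beta}$. Moreover,

$$m\lambda\ge\mathbb E\{\lambda_{\min}(G_m)\}\ge\tfrac\beta2\,e^{1-m/\beta}.$$

Since $2x\le e^x$, this gives $e/\lambda\le(2m/\beta)e^{m/\beta}\le e^{2m/\beta}$, that is,

$$\beta\log(e/\lambda)\le2m\le4\,\mathbb E\{\tau\}. \tag{11}$$

We turn to the pilot sample, which we extend to an infinite sequence. For that sequence let $\rho=\min\{n:G_n\succeq I\}$ and $R=\mathbb E\{\rho\}$, so that $q=\min(\rho,\lceil\beta\rceil)$. Cutting into blocks of length $j$ shows that

$$R\le j/\mathbb P\{\rho\le j\}\qquad(j\ge1). \tag{12}$$

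Take $j=\lceil8\lambda^{-1}\log(2d)\rceil$. Then $j\lambda/2\ge1$, and $j\le9/\lambda^2$ because $\log(2d)\le d\le1/\lambda$. By (9) and (12), $R\le18/\lambda^2$. Inequality (12) also gives $\mathbb P\{R/\rho\ge x\}\le1/x$ for $x>0$, and clearly $R/\rho\le R$. Therefore

$$\mathbb E\{R/\rho\}\le1+\log R\le4\log(e/\lambda),\qquad \mathbb E\{\log(1+\rho)\}\le\log(1+R)\le3\log(e/\lambda). \tag{13}$$

Condition on $\rho$. If $\rho\ge\beta$, there is a single piece. By Lemma 2 with the pair $(m,e^{-m/\beta})$, its expected number of steps is at most

$$12m+5\beta+2\beta\log(1+\rho).$$

If $\rho<\beta$, then $p\le2\beta/\rho$ and $\beta/p\le\rho$. By Markov's inequality, Lemma 2 applies with the pair $(\lfloor2R\rfloor,1)$. The expected number of steps of all the pieces together is then at most

$$40\beta R/\rho+5\beta+2\beta\log(1+\rho).$$

The pilot takes at most $\lceil\beta\rceil\le m$ steps. Combining the two cases with (13) and (11), we obtain

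$$\mathbb E\{T\}\le13m+171\,\beta\log(e/\lambda)\le355m\le710\,\mathbb E\{\tau\}.$$

This proves part (ii) of Theorem 1.

**A matching lower bound.** A finite run of a generator can also occur under other input laws, and its output must be compatible with all of them. This principle underlies the necessary condition of Keane and O'Brien (1994) for Bernoulli factories. We apply it to two laws built from the observed payments, chosen so that their perpetuities lie mostly on opposite sides of a hyperplane.

**Lemma 4.** *Let a generator be exact on $\mathcal P_d$, and run it on any law on the unit ball, whether in $\mathcal P_d$ or not. For all $n\ge1$ and $x\in(0,1]$,*

$$\mathbb P\{N\le n,\ \Lambda_n\le x\}\le2\,(5e^2)^n\,(x/e^2)^{\beta/8}.$$

*Proof.* Fix $a=(a_1,\dots,a_n)$ with $|a_i|\le1$ and $\lambda_{\min}(\sum_ia_ia_i^\top)\le nx$. Feed these vectors to the generator in a uniformly random order. Let $Q(a,B)$ be the probability that it halts within $n$ readings with an output in the Borel set $B$. Since the payments are exchangeable and $\Lambda_n$ is a symmetric function of them, it suffices to prove the stated bound for $Q(a,\mathbb R^d)$.

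Choose a unit vector $u$ with $\sum_i\langle a_i,u\rangle^2\le nx$, and put $t=x^{-1/2}\ge1$. By the Cauchy–Schwarz inequality, $t\sum_i|\langle a_i,u\rangle|\le n$. Define probability measures

$$\nu_\pm=\sum_{i=1}^nw_i\delta_{a_i}+\tfrac34\,\delta_{\pm u}+\kappa,\qquad w_i=\frac{e^{-t|\langle a_i,u\rangle|}}{5n}.$$

Here $\kappa$ spreads the remaining mass, which is at least $1/20$, evenly over an orthonormal basis of $u^\perp$. If $d=1$, it puts that mass at the origin. Both $\nu_+$ and $\nu_-$ belong to $\mathcal P_d$.

The product measure $\nu_\pm^{\otimes n}$ dominates $\big(\prod_iw_i\big)\sum_\pi\delta_{(a_{\pi(1)},\dots,a_{\pi(n)})}$, where $\pi$ ranges over all permutations. This remains true if some of the $a_i$ coincide. Exactness at $\nu_\pm$ and the bound $n!\ge(n/e)^n$ give

$$\mu_{\beta,\nu_\pm}(B)\ \ge\ n!\,\Big(\prod_{i=1}^nw_i\Big)\,Q(a,B)\ \ge\ (5e^2)^{-n}\,Q(a,B). \tag{14}$$

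Let $B_\pm=\{y:\pm\langle y,u\rangle\le0\}$. We apply Markov's inequality, formula (1) with $z=\mp tu$, and (2). The measure $\kappa$ contributes nothing, because $H(0)=0$. Thus

$$\mu_{\beta,\nu_\pm}(B_\pm)\le\exp\Big(\beta\Big(\tfrac15-\tfrac34\log(1+t)\Big)\Big)\le(et)^{-\beta/4}=(x/e^2)^{\beta/8}.$$

The second inequality holds because $(1+t)^3\ge8t\ge e^{9/5}t$ for $t\ge1$. As $B_+\cup B_-=\mathbb R^d$, the lemma follows from (14). □

We now prove part (iii), assuming as we may that $\mathbb E\{N\}<\infty$. First, $N\ge1$ almost surely. Indeed, the event $\{N=0\}$ and the output on it do not depend on the payment law. But the output must have positive coordinates when the payments are uniform on the standard basis vectors, and negative coordinates when they are uniform on the negatives of these vectors.

So $n=\lfloor2\,\mathbb E\{N\}\rfloor\ge2$, and $\mathbb P\{N\le n\}\ge1/2$. Lemma 4 with $x=\min(1,e^{1-40n/\beta})$ gives

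$$\mathbb P\{N\le n,\ \beta\log(e/\Lambda_n)>40n\}\le2(5e^{-3})^n\le\tfrac18 .$$

The hypothesis of Lemma 3 therefore holds, and $\mathbb E\{\tau\}\le274n\le548\,\mathbb E\{N\}$. This completes the proof of Theorem 1.

*Remark.* Neither restriction defining $\mathcal P_d$ can be dropped in this model. If $\nu$ is carried by a proper subspace, then $\Lambda_n=0$ for all $n$. By Lemma 4, a generator that is exact on $\mathcal P_d$ almost surely never halts on such a $\nu$.

Next, suppose that a generator is exact for all spanning laws with bounded support. Multiplying its inputs by $h\ge1$ and dividing its output by $h$ gives a generator that is exact on $\mathcal P_d$. Apply Lemma 4 to this generator and the law of $A/h$, where $\nu\in\mathcal P_d$. For the original generator run on $\nu$, we get $\mathbb P\{N\le n\}\le2(5e^2)^n(eh)^{-\beta/4}$. Letting $h\to\infty$ contradicts termination.

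When the span and a bound on $|A|$ are known, a change of coordinates reduces the problem to Theorem 1.

*Remark.* By (10) and (11), the optimal cost is $\Theta(1+\beta)$ for fixed $\nu$. The following two examples both have $\lambda=1/d$, and their constants are universal.

- If $\nu$ is uniform on an orthonormal basis, the cost is $\Theta((d+\beta)\log(ed))$. The upper bound is (10). The lower bound follows from (11) and the fact that $\tau$ is at least a coupon collector's time.
- If $\nu$ is uniform on the sphere, the cost is $\Theta(d+\beta\log(ed))$. The lower bound follows from (11) and $\tau\ge d$. For the upper bound, there is a universal $C$ such that $\mathbb P\{\Lambda_n\ge1/(4d)\}\ge1/2$ for all $n\ge Cd$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1), and Lemma 3 applies.

**The Dickman distribution.** When $d=b=1$ and $A\equiv1$, one uniform can absorb the whole remainder, and the error bound is one-sided.

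> **Dickman variate**
>
> 1. Generate a Poisson variate $K$ with parameter 1, and set $\sigma=\max(K,1)$.
> 2. Let $\ell=1$ if $K\ge1$, and let $\ell$ be uniform $[0,1]$ otherwise.
> 3. Generate uniforms $V_1,\dots,V_\sigma$ and a standard exponential $L_0$. Set $S_0=0$.
> 4. Run (5) up to the first $k\ge0$ with $f(S_k,V_1)=f(S_k+L_k,V_1)$.
> 5. Return $\ell\,\big(f(S_k,V_1)+V_2+\dots+V_\sigma\big)$.

**Theorem 2.** *This procedure returns a Dickman variate. The number $T_0$ of steps of its dominating chain satisfies $\mathbb P\{T_0>k\}\le2^{-k}$ for all integers $k\ge0$, and*

$$\mathbb E\{T_0\}=2\Big(1-\frac1e\Big)+\int_1^\infty\frac{e^{-x}}{x}\,dx<1.49 .$$

*Proof.* The intervals $[S_k,S_k+L_k]$ are nested, contain $S$, and are independent of $V_1$. Hence

$$\mathbb P\{T_0>k\}=\mathbb E\{\min(1,L_k)\}\le\mathbb E\{L_k\}=2^{-k}.$$

For $k=0$ this probability is $1-1/e$. The points $L_1,L_2,\dots$ have mean measure $e^{-x}dx/x$, so the other terms sum to $\int_0^\infty\min(1,x)e^{-x}dx/x$. This gives the formula, whose value is $1.4836\ldots$

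Since $f(\cdot,V_1)$ is monotone, the output equals $\ell(f(S,V_1)+V_2+\dots+V_\sigma)$. It has the law of $\ell(V_1+\dots+V_\sigma+S)$. Here $\ell_1=\dots=\ell_\sigma=\ell$, so this is the Dickman distribution by Lemma 1. □

**Comparison with other methods.** The dominating chain of Devroye and Fawzi (2010) takes $2.3179\ldots$ steps on average, against $1.4836\ldots$ in Theorem 2. Our count leaves out the $\sigma$ initial terms, so it is useful to compare the total numbers of uniforms as well. Charge one uniform for the Poisson variate in each method. Their algorithm, as printed, uses $2+3\times2.3179\ldots\approx8.95$ uniforms on average. Ours uses $3+2/e+2\,\mathbb E\{T_0\}\approx6.70$. We have not compared execution times.

For $d\ge2$, we know of no earlier exact generator for multivariate Dickman distributions with general spectral measure. Theorem 1 requires neither finite support nor a density, and it covers singular continuous measures. Its constants have not been optimized. Its lower bound concerns generators that learn about $\nu$ only by sampling, and says nothing about a generator designed for one known law.

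*Remark.* Unbounded payments that span $\mathbb R^d$ can be handled with more information. Suppose that $\eta=\mathbb E\{\log^+|A|\}\in(0,\infty)$ is known, and that we can also draw i.i.d. vectors $A_j^*$ from $\eta^{-1}\log^+|a|\,\nu(da)$. Split the Poisson points $(r,a)$ according to whether $r|a|\le1$. After the substitution $r'=r\max(1,|a|)$, those with $r|a|\le1$ sum to a perpetuity with parameter $\beta$ and payments $A/\max(1,|A|)$, to which Theorem 1 applies. The other points contribute an independent sum of a Poisson($\beta\eta$) number of terms $|A_j^*|^{-U_j}A_j^*$, with fresh uniforms $U_j$.
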